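# Near-Optimal Task Selection with Mutual Information and an Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active task selection for meta-learning, where $k$ tasks are chosen to maximize the mutual information between the selected and unselected latent task vectors. The known greedy guarantee is $(1-1/e)(\mathrm{OPT}-C_0)$, where $C_0$ is the prior entropy of the meta-parameters. For discrete meta-parameters, this bound is never positive. We give a polynomial-time algorithm that attains $(1-1/e)\mathrm{OPT}-C_1/e$ up to an arbitrarily small loss. Here $C_1$ is at most the *posterior* entropy left after observing a random $40.07\%$ of the candidate tasks. Together with a fallback factor of $1/2$, this gives the ratio $\max\{1-(1+c)/e,\,1/2\}$ when $C_1=c\cdot\mathrm{OPT}$. We prove that this ratio is optimal for every $c\ge0$, in the sense that beating it from approximate entropy evaluations takes exponentially many queries.

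## 1 Introduction

A meta-learner that pays for its training tasks should buy those that reveal the most about the rest. Chen, Zhang, and Low (2022) formalized this through the *mutual information between latent task vectors* (MILT). Their main theorem says that greedy selection attains
$$(1-1/e)(\mathrm{OPT}-C_0),\qquad C_0=H(\Theta),\tag{1}$$
where $\Theta$ denotes the meta-parameters. However, tasks share information only through $\Theta$. For discrete $\Theta$, data processing therefore gives $\mathrm{OPT}\le H(\Theta)$, and (1) is vacuous.

General results on submodular maximization avoid the additive error at the price of a smaller factor. They give $0.432$ for exactly $k$ tasks (Feldman, 2017) and $0.464$ for at most $k$ tasks (Aggarwal and Du, 2026). Symmetry and submodularity alone cannot give more than $1/2$ (Feige *et al.*, 2011). This raises the question of how large an additive error the factor $1-1/e$ really requires.

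We answer it as follows: (a) We keep the factor $1-1/e$ and replace the prior entropy by a residual that can be exponentially small in the number of candidates (Sec. 3); (b) We attain this bound with a number of entropy evaluations that is nearly linear in the number of candidates for a given budget (Sec. 4); (c) We prove a matching lower bound at every value of the residual (Sec. 5).

## 2 Background and Notations

Let $T$ be a collection of $n$ candidate tasks. Each task $t$ has a latent vector $Z_t$. As in Chen *et al.* (2022), the $Z_t$ are mutually independent given $\Theta$, and conditioning on the known sample datasets is left implicit. The entropies $H(Z_A)$ and $H(Z_A|\Theta)$ may be discrete or differential and are assumed finite. Only statements that mention an entropy of $\Theta$ require $\Theta$ to be discrete.

Conditional entropies usually have to be estimated. We therefore let a *query* $(t,A)$ return $H(Z_t|Z_A)$ up to a known additive error $\tau\ge0$.

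**Notations.** Write $\bar A=T\setminus A$, and let $\mathbf 1_A$ be the indicator vector of $A$. For $x\in[0,1]^T$, write $\bar x=\mathbf 1-x$. The notation $B\sim x$ means that $B$ contains each $t$ independently with probability $x_t$. Inequalities, maxima $\vee$, and products $\circ$ of vectors are coordinatewise. Throughout,
$$q=\sqrt{e/2-1}\approx0.59928,\qquad p=1-q\approx0.40072 .$$

## 3 Active Task Selection

**Problem Definition.** Given $1\le k<n$, choose $A\subseteq T$ with $|A|=k$ to maximize $\mathrm{MILT}(A)=I(Z_A;Z_{\bar A})$. The maximum is denoted by $\mathrm{OPT}$.

### 3.1 Residual Information

Our additive error is the information about $\Theta$ that is lost when a small random set of tasks is withheld.

**Definition 1 (Residual information).**
$$C_1=\max\Big\{\mathbb E_{B\sim b}\,I(\Theta;Z_B|Z_{\bar B})\ :\ b\in[0,q]^T,\ \textstyle\sum_tb_t\le4k\Big\}.$$

**Algorithm I (Informal).** *Maintain a fractional selection $x$ of total mass $k$. Repeatedly construct at $x$ a linear upper bound on the criterion, and update $x$ multiplicatively along its slope. Round a random iterate to $k$ tasks.*

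The algorithm is specified in Sec. 4. It does not need to know $C_1$.

**Theorem 1 (Near-optimal guarantee).** *For every $\varepsilon\in(0,1)$, Algorithm 1 makes $O(nk^2\varepsilon^{-2}\log n)$ queries and selects a set $A$ of exactly $k$ tasks with*
$$\mathbb E\,\mathrm{MILT}(A)\ \ge\ \max\Big\{\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{C_1}{e},\ \frac{\mathrm{OPT}}2\Big\}-\varepsilon\,\mathrm{OPT}-16k\tau .$$

Appendices A and B contain the proof. The first term of the maximum is our main result. It exceeds $\mathrm{OPT}/2$ exactly when $C_1<q^2\,\mathrm{OPT}\approx0.359\,\mathrm{OPT}$. The second term has a short separate proof and completes the trade-off.

### 3.2 Advantages over other Guarantees

Let $\phi_t$ be the expected information about $\Theta$ that $Z_t$ adds when the tasks are revealed in uniformly random order. These Shapley values sum to $I(\Theta;Z_T)$.

**Proposition 1 (Size of the residual).**

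*(a) $C_1\le\mathbb E_{R\sim p\mathbf 1}H(\Theta|Z_R)\le C_0$.*

*(b) $C_1$ is at most four times the sum of the $k$ largest $\phi_t$.*

*(c) Suppose that $\Theta$ takes $M$ values and that $\sum_t\big(1-\int\sqrt{P(z_t|\theta)P(z_t|\theta')}\,dz_t\big)\ge\Lambda$ for all $\theta\ne\theta'$. Then $C_1\le(M-1)e^{-p\Lambda}$ nats.*

The proof is in Appendix C. By (b), $C_1=O(k/n)\,I(\Theta;Z_T)$ whenever no task contributes more than a constant times the average. Part (c) covers beliefs supported on $M$ particles. If a constant fraction of the tasks separates each pair of particles by a constant amount, then $C_1$ is exponentially small in $n$, for every $k$.

Table 1: Guarantees for MILT, omitting arbitrarily small losses.

| Work | Guarantee | Tasks selected |
|---|---|---|
| Chen *et al.* (2022) | $(1-1/e)(\mathrm{OPT}-C_0)$ | exactly $k$ |
| Feldman (2017) | $0.432\,\mathrm{OPT}$, rising to $\mathrm{OPT}/2$ at $k=n/2$ | exactly $k$ |
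| Aggarwal and Du (2026) | $0.464\,\mathrm{OPT}$ | at most $k$ |
| Theorem 1 | $\max\{(1-1/e)\mathrm{OPT}-C_1/e,\ \mathrm{OPT}/2\}$ | exactly $k$ |

## 4 Efficient Selection with Linear Upper Bounds

Write $f=\mathrm{MILT}$ and
$$g(A)=H(Z_A)-\sum_{t\in A}H(Z_t|Z_{T\setminus t}).$$
The marginal of $t\notin A$ is $H(Z_t|Z_A)-H(Z_t|Z_{T\setminus t})$. It is nonincreasing in $A$ and lies in $[0,L]$, where $L=\max_tf(\{t\})$. Thus $g$ is monotone and submodular, $g(\emptyset)=0$, and $f(A)=g(A)+g(\bar A)-g(T)$. The multilinear extensions $F(x)=\mathbb E_{B\sim x}f(B)$ and $G(x)=\mathbb E_{B\sim x}g(B)$ satisfy
$$F(x)=G(x)+G(\bar x)-g(T).\tag{2}$$

### 4.1 Schedules

The usual continuous greedy argument gives a factor $1-1/e$ for each of $G(x)$ and $G(\bar x)$. To obtain the same factor in (2), one must recover a further $g(T)/e$. We recover all but $C_1/e$ of it by giving each coordinate its own timetable. Let $s_0=e/(4q^2)\approx1.892$.

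**Definition 2 (Schedule).** *A schedule for $z\in[0,1]$ consists of a nondecreasing $y:[1,e]\to[0,1]$ with $y(e)=z$, times $1\le s_1\le s_0\le s_2\le e$, and a number $m$. The function $y$ is continuous except for a possible jump from $y^-$ to $y^+$ at $s_0$, and*
$$y'(s)=\begin{cases}z(1-y)/s&\text{on }(1,s_1)\cup(s_2,e),\\ z(1-y)/(s-\frac12)&\text{on }(s_1,s_0),\\ 0&\text{on }(s_0,s_2).\end{cases}$$
*Put $h=y(1)$ and $l=y(s_1)$, read as $y^-$ if $s_1=s_0$. We require $l\le m\le y^+$ and*
$$z(1-y^+)(s_2-s_0)\le(s_0-\tfrac12)(y^+-y^-)+\tfrac12(y^+-m).\tag{3}$$

The head start $h$ and the faster motion on $(s_1,s_0)$ create a surplus. Condition (3) pays for the pause on $(s_0,s_2)$.

**Lemma 1.** *For every $\xi\in[0,1]$, there are explicit schedules for $z_\pm=(1\pm\xi)/2$, identical when $\xi=0$, such that*
$$h_-=0,\qquad1-h_+\le4z_-,\qquad l_\pm\le h_+,\qquad m_\pm-l_\pm\ge p-h_+ .$$

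The closed forms are given in Appendix B.

### 4.2 Linear Upper Bounds

Let $\mathcal P=\{x\in[0,1]^T:\sum_tx_t=k\}$. For $x\in\mathcal P$, let $y_t(s)$ and $\tilde y_t(s)$ be the schedules for $x_t$ and $1-x_t$. Define
$$v_1(x)=\frac1e\int_1^e\big[(\mathbf 1-y)\circ\nabla G(y)-(\mathbf 1-\tilde y)\circ\nabla G(\tilde y)\big]ds,$$
$$v_2(x)=\frac12\int_0^1\big[\bar x\circ\nabla F(sx)-x\circ\nabla F(s\bar x)\big]ds .$$

**Proposition 2.** *For all $x\in\mathcal P$ and $O\subseteq T$,*
$$(1-1/e)f(O)-C_1/e\le F(x)+\langle v_1(x),\mathbf 1_O-x\rangle,\tag{4}$$
$$f(O)/2\le F(x)+\langle v_2(x),\mathbf 1_O-x\rangle.\tag{5}$$

The vectors $v_i(x)$ do not depend on $O$, so online linear optimization can make the last terms small on average.

### 4.3 Multiplicative Updates

We have $\partial_tG(y)=\mathbb E_{B\sim y}[H(Z_t|Z_{B\setminus t})-H(Z_t|Z_{T\setminus t})]$ and $\nabla F(y)=\nabla G(y)-\nabla G(\bar y)$. Sampling one uniform time $s$, and one set $B$ for each gradient of $G$, gives an estimate $\hat v$ of $v_i(x)$ from $O(n)$ queries. It satisfies
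$$\|\hat v\|_\infty\le L+4\tau,\qquad\|\mathbb E\hat v-v_i(x)\|_\infty\le4\tau.\tag{6}$$

**Algorithm 1** Task Selection with Linear Upper Bounds

1. Estimate $L$ to within $2\tau$ and add $6\tau$ to obtain $\hat L$. If $\hat L=0$, return any $k$ tasks. Otherwise set $J=\lceil16k^2\varepsilon^{-2}\ln n\rceil$ and $\eta=\sqrt{(\ln n)/J}\,/\hat L$.
2. For $i=1,2$:
   - For $j=1,\dots,J$, let $x^j$ maximize $\eta\langle\sum_{j'<j}\hat v^{j'},x\rangle-\sum_tx_t\ln x_t$ over $\mathcal P$, and draw an estimate $\hat v^j$ of $v_i(x^j)$.
   - Round a uniformly random $x^j$ to a set $A_i$ by randomized pipage rounding.
3. Estimate $f(A_1)$ and $f(A_2)$ by the chain rule, and return the better set.

**Time complexity.** Each $x^j$ has the form $x_t=\min\{1,\mu\exp(\eta\sum_{j'<j}\hat v_t^{j'})\}$, where $\mu$ is found by sorting. The total cost is $O(nJ)$ queries and $O(nJ\log n)$ real-number operations.

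## 5 Optimality and Discussion

**Theorem 2 (Matching lower bound).** *Let $c\ge0$ and $\varepsilon>0$. There is $\delta>0$ such that the following hold for infinitely many $n$.*

*(a) There are $k$, $\tau$, and a finite family of models with finite $\Theta$, each satisfying*
$$C_1\le\mathbb E_{R\sim p\mathbf 1}H(\Theta|Z_R)\le(c+\varepsilon)\mathrm{OPT},\qquad k\tau\le\varepsilon\,\mathrm{OPT}.$$
*For every randomized algorithm making at most $e^{\delta n}$ queries, some model in the family and some $\tau$-accurate answers force*
$$\mathbb E\,\mathrm{MILT}(A)\le\big(\max\{1-(1+c)/e,\ 1/2\}+\varepsilon\big)\mathrm{OPT}.$$

*(b) The same holds with $\tau=0$ if $A\mapsto H(Z_A)$ may be any monotone submodular function $u$ with $u(\emptyset)=0$. Here both $H(\Theta|Z_R)$ and $I(\Theta;Z_{\bar R}|Z_R)$ are read as $u(T)-u(R)$.*

The proof is in Appendix D. The proof of Theorem 1 also applies in the setting of (b), so the two theorems match in both settings.

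Taking $c=0$ shows that $1-1/e$ cannot be raised, whatever constant multiplies $C_1$. Taking $c=q^2$ shows that, at this factor, the coefficient $1/e$ of $C_1$ cannot be lowered. With both coefficients fixed, the latter instances also rule out replacing $p$ by any $p'>p$, because their residual at rate $p'$ is about $(1-p')^2\,\mathrm{OPT}$.

Theorem 2 does not cover genuine random variables whose entropies are available exactly. Also, unlike the greedy algorithm, Algorithm 1 is randomized and uses more than $O(nk)$ queries.

## 6 Related Work

Bound (1) follows the approximate monotonicity argument of Krause *et al.* (2008). Its proof can be stopped one step early, leaving the posterior entropy after a worst-case deletion of $2k$ tasks. In contrast, $C_1$ involves only random deletions that retain each task with probability at least $p$.

For symmetric submodular functions, Wan *et al.* (2024) attain Feldman's factor deterministically with at most $k$ elements. The closest precedent for a transition from $1/2$ to $1-1/e$ is the work of Ageev and Sviridenko (2000). For explicit hypergraph cuts with given part sizes, they obtain $1/2$ in general and $1-1/e$ when all edges have size at least three. The representation of $f$ through $g$ is standard for connectivity functions (Jowett *et al.*, 2016).

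Several of our tools are borrowed. The reduction to online linear optimization is that of Pedramfar and Aggarwal (2024), which Aggarwal and Du (2026) also combine with coordinatewise paths. The equation $sy'=z(1-y)$ is the measured continuous greedy trajectory of Feldman *et al.* (2011) after a change of time. The proof of (5) starts from the double greedy comparison of Buchbinder *et al.* (2015). Theorem 2 mixes the hidden cut of Feige *et al.* (2011) with a hidden cover in the style of Nemhauser and Wolsey (1978), and part (b) smooths them as in Vondrák (2013). The new ingredients are the schedules and the sharp inequality (4).

## 7 Conclusion

The factor $1-1/e$ for MILT is attainable with additive error $C_1/e$, and the resulting trade-off is optimal in the two query models of Theorem 2. It remains open whether exact entropies of arbitrary random variables permit more. By Theorem 2(b), any such improvement must use properties of entropy beyond monotonicity and submodularity.

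## References

Ageev, A. A. and Sviridenko, M. (2000). An approximation algorithm for hypergraph max $k$-cut with given sizes of parts. In *Proc. ESA*, pages 32–41.

Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2015). A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, **44**(5).

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, **40**(6).

Chen, Y., Zhang, S., and Low, B. K. H. (2022). Near-optimal task selection for meta-learning with mutual information and online variational Bayesian unlearning. In *Proc. AISTATS*.

Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.*, **40**(4).

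Feldman, M. (2017). Maximizing symmetric submodular functions. *ACM Trans. Algorithms*, **13**(3).

Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. In *Proc. FOCS*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, **58**.

Jowett, S., Mo, S., and Whittle, G. (2016). Connectivity functions and polymatroids. arXiv:1605.01455.

Krause, A., Singh, A., and Guestrin, C. (2008). Near-optimal sensor placements in Gaussian processes. *JMLR*, **9**.

Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, **3**(3).

Pedramfar, M. and Aggarwal, V. (2024). From linear to linearizable online optimization. arXiv:2405.00065.

Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Found. Trends Mach. Learn.*, **4**(2).

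Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, **42**(1).

Wan, Z., Zhang, J., Sun, X., and Zhang, Z. (2024). Efficient deterministic algorithms for maximizing symmetric submodular functions. arXiv:2406.14278.

## A Proofs of Proposition 2 and Theorem 1

Submodularity makes $\nabla F$ and $\nabla G$ coordinatewise nonincreasing, and monotonicity gives $\nabla G\ge0$. Hence, for $w\le w'$ and $a\ge0$ with all arguments in the cube,
$$\langle w'-w,\nabla G(w')\rangle\le G(w')-G(w)\le\langle w'-w,\nabla G(w)\rangle,\tag{7}$$
$$G(w+a)-G(w)\ge G(w'+a)-G(w').\tag{8}$$

### A.1 Proof of (4)

**Lemma 2.** *Let each $y_t$ be a schedule for $x_t$, and collect their data in vectors $h,l,m,y^\pm$. Then*
$$\int_1^e\big[G(y)+\langle x\circ(\mathbf 1-y),\nabla G(y)\rangle\big]ds\le eG(x)-G(h)-\tfrac12[G(m)-G(l)].$$

*Proof.* For $s<s_0$, the integrand equals
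$$\frac{d}{ds}[sG(y)]-\frac12\sum_{t:\ s>s_{1,t}}y_t'\,\partial_tG(y).$$
Since $\nabla G(y)\ge\nabla G(y\vee l)$, the sum is at least $\frac d{ds}G(y\vee l)$. The integral over $(1,s_0)$ is therefore at most
$$s_0G(y^-)-G(h)-\tfrac12[G(y^-)-G(l)].$$

For $s>s_0$, the integrand equals $\frac d{ds}[sG(y)]$ plus a term $x_t(1-y_t^+)\partial_tG(y)$ for each paused coordinate. Here $\partial_tG(y)\le\partial_tG(y^+)$. By (3) and (7), the integral over $(s_0,e)$ is at most
$$eG(x)-s_0G(y^+)+(s_0-\tfrac12)[G(y^+)-G(y^-)]+\tfrac12[G(y^+)-G(m)].$$
Adding the two bounds proves the lemma. □

For every $w$, monotonicity and (7) give
$$g(O)\le G(w\vee\mathbf 1_O)\le G(w)+\langle\mathbf 1_O\circ(\mathbf 1-w),\nabla G(w)\rangle.$$
Integrate this along $w=y(s)$, and integrate the same inequality for $\bar O$ along $\tilde y(s)$. Since $\mathbf 1_{\bar O}-\bar x=-(\mathbf 1_O-x)$, Lemma 2 yields
$$(e-1)[g(O)+g(\bar O)]\le e[G(x)+G(\bar x)]-W+e\langle v_1(x),\mathbf 1_O-x\rangle,\tag{9}$$
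where
$$W=G(h)+G(\tilde h)+\tfrac12[G(m)-G(l)]+\tfrac12[G(\tilde m)-G(\tilde l)].$$

Let $r=h+\tilde h$ and $a=(p\mathbf 1-r)\vee0$. Then $r_t$ is the number $h_+$ of Lemma 1 at $\xi=|2x_t-1|$. That lemma and $m\ge l$ give $l\le r$ and $m\ge l+a$. By (8),
$$G(m)-G(l)\ge G(l+a)-G(l)\ge G(r+a)-G(r).$$
The same holds for $\tilde m$ and $\tilde l$. Also $G(h)+G(\tilde h)\ge G(r)$, by (8) and $G(0)=0$. Hence $W\ge G(r+a)=G(r\vee p\mathbf 1)$.

Put $b=\mathbf 1-(r\vee p\mathbf 1)$, so that $b\in[0,q]^T$. We have $b_t\le4x_t$: this follows from Lemma 1 if $x_t\le1/2$ and is trivial otherwise. So $b$ is admissible in Definition 1. Conditional independence gives $H(Z_t|Z_{T\setminus t})\ge H(Z_t|\Theta)$, and therefore
$$g(T)-g(\bar B)\le H(Z_B|Z_{\bar B})-H(Z_B|\Theta)=I(\Theta;Z_B|Z_{\bar B}).$$
Averaging over $B\sim b$ shows that $W\ge g(T)-C_1$. Substitute this into (9), subtract $(e-1)g(T)$, and divide by $e$. By (2), the result is (4). □

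### A.2 Proof of (5)

Let $a=\int_0^1\nabla F(sx)\,ds$ and $\tilde a=\int_0^1\nabla F(s\bar x)\,ds$. The point $w_s=sx+(1-s)\mathbf 1_O$ lies between $sx$ and $\mathbf 1-s\bar x$. Symmetry of $f$ gives $\nabla F(\mathbf 1-s\bar x)=-\nabla F(s\bar x)$. Hence
$$\begin{aligned}f(O)-F(x)&=\int_0^1\langle\mathbf 1_O-x,\nabla F(w_s)\rangle\,ds\le\sum_{t\in O}\bar x_ta_t+\sum_{t\notin O}x_t\tilde a_t\\&=\langle x\circ\bar x,a+\tilde a\rangle+2\langle v_2(x),\mathbf 1_O-x\rangle.\end{aligned}$$

It remains to show that $\langle x\circ\bar x,a+\tilde a\rangle\le F(x)$. The matrix $Q(r,r')=-\nabla^2F(rx+r'\bar x)$ is symmetric and entrywise nonnegative. We have
$$a+\tilde a=\int_0^1\big[\nabla F(sx)-\nabla F(sx+(1-s)\mathbf 1)\big]ds=\iint_{0\le r'\le r\le1}Q\mathbf 1\,dr\,dr',$$
and
$$x^\top Q\bar x-(x\circ\bar x)^\top Q\mathbf 1=\tfrac12\sum_{t,t'}Q_{tt'}(x_t-x_{t'})^2\ge0 .$$
The function $x^\top Q\bar x=-\partial_r\partial_{r'}F(rx+r'\bar x)$ integrates over the unit square to $F(x)+F(\bar x)=2F(x)$. Since $Q(1-r,1-r')=Q(r,r')$, its integral over the triangle is $F(x)$. □

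### A.3 Proof of Theorem 1

First, $L\le2\,\mathrm{OPT}$. By symmetry of $f$, it suffices to check this for $k\le n/2$. Every $t$ then lies in two $k$-sets $B,B'$ with $B\cap B'=\{t\}$. Submodularity and nonnegativity give $f(\{t\})\le f(B)+f(B')$. Consequently,
$$L+4\tau\le\hat L\le2\,\mathrm{OPT}+8\tau .$$

We use the following bound (Shalev-Shwartz, 2012, Theorem 2.11). For $J$ linear functions that are $\hat L$-Lipschitz in some norm, follow-the-regularized-leader with a $\sigma$-strongly convex regularizer $\Psi$ has regret at most $\max\Psi-\min\Psi+J\hat L^2/\sigma$.

On $\mathcal P$, the function $\eta^{-1}\sum_tx_t\ln x_t$ is $(\eta k)^{-1}$-strongly convex in $\ell_1$ and has range at most $k(\ln n)/\eta$. For an optimal set $O$, this gives
$$\frac1J\sum_j\langle\hat v^j,\mathbf 1_O-x^j\rangle\le2k\hat L\sqrt{\frac{\ln n}J}\le\varepsilon\,\mathrm{OPT}+4\tau .$$
By (6) and $\|\mathbf 1_O-x^j\|_1\le2k$, replacing $\hat v^j$ by $v_i(x^j)$ changes the expectation by at most $8k\tau$. By Proposition 2, the expected average of $F(x^j)$ in run $i$ is thus at least the $i$-th term of the maximum in Theorem 1, minus $\varepsilon\,\mathrm{OPT}+12k\tau$.

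Randomized pipage rounding (Calinescu *et al.*, 2011) repeatedly makes a mean-zero transfer of mass between two fractional coordinates so that one becomes integral. Since $F$ is convex along such transfers, it turns $x\in\mathcal P$ into a $k$-set of expected value at least $F(x)$.

Finally, $f(A_i)=H(Z_{A_i})-H(Z_{A_i}|Z_{\bar A_i})$ is estimated to within $2k\tau$ from $2k$ queries. The last step of the algorithm therefore loses at most $4k\tau$. □

## B Proof of Lemma 1

For $\xi=1$, take constant schedules with $m=z$. Assume from now on that $\xi<1$. We use the constants
$$\gamma=-\ln q\approx0.512020,\qquad\beta=\ln(2q)\approx0.181127,\qquad\kappa=\tfrac e2(1-\beta)-\gamma\approx0.600944,$$
and the identities
$$2s_0-1=q^{-2},\qquad e/s_0=e^{2\beta},\qquad s_0/(s_0-\tfrac12)=1+q^2=e/2 .$$
Define
$$\Delta=\tfrac e2\big(-\ln(1-\xi)-\xi\big),\qquad h^*=1-e^{-\kappa\xi-\Delta}.$$

Write $s_2=s_0e^\sigma$, so that $s_0\le s_2\le e$ means $0\le\sigma\le2\beta$. Solving the differential equations forward from $y(1)=h$ and backward from $y(e)=z$ gives
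$$1-l=(1-h)s_1^{-z},\quad1-y^-=(1-h)q^{2z}(2-1/s_1)^z,\quad1-y^+=(1-z)(2q)^{2z}e^{-z\sigma}.\tag{10}$$
A choice of $h,s_1,\sigma,m$ in their ranges is a schedule provided that $y^-\le y^+$, $l\le m\le y^+$, and (3) hold.

### B.1 The schedule for $z=(1+\xi)/2$

Let $D=-\ln(1-\xi)-\beta\xi\ge0$. Choose
$$s_1=1,\qquad\sigma=\min\{\gamma/s_0,\ q^2D/z\},\qquad1-h=(1-\xi)2^\xi e^{-z\sigma},\qquad1-m=(1-y^+)e^{2s_0z\sigma}.$$
Then $\sigma<0.28<2\beta$ and $1-h\le\min\{1,4z_-\}$. By (10), $l=h$ and
$$1-y^-=1-y^+=qe^{-D-z\sigma}.$$
Clearly $m\le y^+$. Condition (3) reads $2s_0z(e^\sigma-1)\le e^{2s_0z\sigma}-1$. This is Bernoulli's inequality, as $2s_0z\ge1$. Moreover,
$$1-m=q\,e^{z\sigma/q^2-D}=(1-h)\,e^{2z(s_0\sigma-\gamma)},$$
so $m\ge\max\{p,h\}$. This proves all the claims about $z_+$.

If $\sigma=\gamma/s_0$, then $h=m\ge p$. Otherwise $1-h=e^{\gamma\xi-eD/2}=1-h^*$. Thus $h_+\ge\min\{p,h^*\}$. It now suffices to find a schedule for $z_-$ with
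$$h=0,\qquad l\le\min\{p,h^*\},\qquad m-l\ge p-h^*.\tag{11}$$

### B.2 The schedule for $z=(1-\xi)/2$ when $\xi\le0.32$

Let $\alpha=\kappa\xi$. Choose
$$h=0,\qquad s_1=e^{\alpha/z},\qquad\sigma=2(1-\beta)\xi-1.6\xi^2,\qquad m=y^+ .$$
Here $\alpha/z<0.57<\ln s_0$ and $0\le\sigma<0.361<2\beta$. By (10), $l=1-e^{-\alpha}\le\min\{p,h^*\}$ and $1-y^+=qe^S$, where
$$S=\ln(1+\xi)-\beta\xi-z\sigma,\qquad z\sigma=(1-\beta)\xi-(1.8-\beta)\xi^2+0.8\xi^3 .$$

*Condition (3).* This condition is equivalent to
$$1-y^-\ge(1-y^+)\big(1+\tfrac{ez}2(e^\sigma-1)\big),$$
which also implies $y^-\le y^+$. By (10), it can be rewritten as
$$e^{-\alpha/z}+e^{\lambda/z}\le2,\qquad\text{where }\lambda=S-\gamma\xi+\ln\big(1+\tfrac{ez}2(e^\sigma-1)\big).\tag{12}$$
Hoeffding's lemma states that $\ln(1+\pi(e^\sigma-1))\le\pi\sigma+\sigma^2/8$ for $\pi\in[0,1]$. Apply it with $\pi=ez/2$, and use $\ln(1+\xi)\le\xi-\xi^2/2+\xi^3/3$:
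$$\begin{aligned}\lambda&\le\ln(1+\xi)-\xi\ln2+q^2z\sigma+\sigma^2/8\\&\le\alpha-\xi^2\Big[\tfrac12-\tfrac\xi3+q^2(1.8-\beta-0.8\xi)-\tfrac12(1-\beta-0.8\xi)^2\Big].\end{aligned}$$
On $[0,0.32]$, the bracket is at least $0.746+0.034\xi-0.32\xi^2\ge0.724>2\kappa^2$. So $\lambda\le\alpha-2\alpha^2$, and the left side of (12) is at most
$$2e^{-\alpha^2/z}\cosh\frac{\alpha(1-\alpha)}z\le2\exp\Big(\frac{\alpha^2}z\Big[\frac{(1-\alpha)^2}{1-\xi}-1\Big]\Big).$$
Since $\kappa^2\xi\le2\kappa-1$, we have $(1-\alpha)^2\le1-\xi$. This proves (12).

*The last inequality of (11).* It is equivalent to
$$e^{-\alpha}(1-e^{-\Delta})\ge q(e^S-1).\tag{13}$$
The series for the logarithm gives $\Delta\ge\Delta_0:=0.679\xi^2+0.453\xi^3+0.339\xi^4$, and $\Delta_0\le0.859\xi^2$. Hence
$$1-e^{-\Delta}\ge\Delta_0-\Delta_0^2/2\ge0.679\xi^2(1+0.65\xi).$$
As $e^{-\alpha}\ge1-0.601\xi$, the left side of (13) is at least $0.679\xi^2(1-0.08\xi)$.

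The cubic bound on $\ln(1+\xi)$ gives $S\le S_0:=1.119\xi^2-0.466\xi^3$, and $0\le S_0\le0.115$. So the right side of (13) is at most
$$q(S_0+0.53S_0^2)\le0.671\xi^2(1-0.22\xi).$$
This proves (13).

### B.3 The schedule for $z=(1-\xi)/2$ when $\xi>0.32$

Let $\ell=(1-z)^{1/z}\in[1/4,1/e]$. Choose
$$h=0,\qquad1/s_1=2-4\ell,\qquad\sigma=0,\qquad m=y^+ .$$
Put $\nu=2-4/e=1/s_0$. Then $1/s_1\in[\nu,1]$, so $1\le s_1\le s_0$. By (10), $y^-=y^+$, and both sides of (3) vanish.

We first bound $l$. Comparing the series of the logarithms term by term gives $e\ell\le1-z/2$. Thus $2-4\ell\ge w:=\nu+2z/e$, and
$$-\ln(1-l)\le z\,\frac{1-w}w=\frac e2\Big(1+\nu-w-\frac\nu w\Big)\le\frac e2(1-\sqrt\nu)^2<0.1014 .$$
Hence $l<0.097$.

Now regard $m=1-q(1+\xi)e^{-\beta\xi}$ and $h^*$ as functions of $\xi$. At $\xi=0.32$, they exceed $0.2534$ and $0.2453$ respectively. Since $h^*$ is increasing, $l\le\min\{p,h^*\}$.

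If $h^*\ge p$, the last inequality of (11) follows from $m\ge l$. Otherwise $h^*<p$ on all of $[0.32,\xi]$. On this interval,
$$\frac{dh^*}{d\xi}=(1-h^*)\Big(\kappa+\frac e2\cdot\frac\xi{1-\xi}\Big)>q,\qquad\frac{dm}{d\xi}\ge-q .$$
Therefore $m+h^*>0.4987>p+l$, which completes (11). □

## C Proof of Proposition 1

(a) We have $I(\Theta;Z_B|Z_{\bar B})\le H(\Theta|Z_{\bar B})$. Since $b\le q\mathbf 1$, the set $\bar B$ can be coupled to contain a set $R\sim p\mathbf 1$.

(b) By conditional independence, $u(A)=I(\Theta;Z_A)$ is monotone and submodular. In any order of the tasks, the marginals of the tasks in $\bar B$ sum to at most $u(\bar B)$. Hence
$$I(\Theta;Z_B|Z_{\bar B})=u(T)-u(\bar B)\le\sum_{t\in B}\phi_t .$$
Take expectations, and note that $b/4\in[0,1]^T$ has total mass at most $k$.

(c) By Jensen's inequality, every distribution $\pi$ satisfies
$$H(\pi)\le2\ln\sum_\theta\sqrt{\pi_\theta}\le\sum_{\theta\ne\theta'}\sqrt{\pi_\theta\pi_{\theta'}}.$$
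Apply this to the posterior given $Z_R$ and average over $Z_R$. With $\pi$ now the prior and $\rho_t(\theta,\theta')$ the integral in (c),
$$H(\Theta|Z_R)\le\sum_{\theta\ne\theta'}\sqrt{\pi_\theta\pi_{\theta'}}\prod_{t\in R}\rho_t(\theta,\theta').$$
For $R\sim p\mathbf 1$, each product has mean $\prod_t(1-p(1-\rho_t))\le e^{-p\Lambda}$. Also $\sum_{\theta\ne\theta'}\sqrt{\pi_\theta\pi_{\theta'}}\le M-1$. Now apply (a). □

## D Proof of Theorem 2

Fix a large integer $M$ and a rational $\lambda\in[0,1]$ within $1/M$ of $\min\{1,c/q^2\}$. Let $N\to\infty$ and $K=MN$. Below, $o(1)$ denotes a quantity that tends to zero when first $N\to\infty$ and then $M\to\infty$.

Let $T$ be the disjoint union of $T_1$ and $T_2$, with $|T_1|=2N$ and $|T_2|=MK$. Let $k=N+K$. Draw hidden sets $O_1\subset T_1$ and $O_2\subset T_2$ uniformly, of sizes $N$ and $K$. For $A\subseteq T$, put
$$a=\frac{|A\cap O_1|}N,\quad a'=\frac{|A\cap(T_1\setminus O_1)|}N,\quad b=\frac{|A\cap O_2|}K,\quad w=\frac{|A\cap T_2|}K .$$
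The numbers $a+a'$ and $w$ do not depend on the hidden sets.

Call $A$ *typical* if $|a-a'|\le M^{-2}$ and $b\le(1+w)/M$. The mean of $j$ values in $[0,1]$ sampled without replacement exceeds its expectation by $d$ with probability at most $e^{-2jd^2}$ (Hoeffding, 1963). So a fixed $A$ is atypical with probability at most $3e^{-N/(2M^4)}$.

### D.1 Part (a)

**Models.** Let $\Theta$ consist of independent fair bits, and let $Z_t$ list the bits held by task $t$. There are two kinds of bits.

- For each pair in $O_1\times(T_1\setminus O_1)$, one bit is held by these two tasks.
- For each $o\in O_2$ and each map $\chi:T_2\setminus O_2\to\{1,\dots,K\}$, one bit is held by $o$ and by all $t$ with $\chi(t)=1$.

Take independent copies of each kind so that the first kind makes up a fraction $\lambda$ of all bits. The $Z_t$ are functions of $\Theta$ and hence conditionally independent. Measure entropy in units of $H(\Theta)$, and put $\rho=1-1/K$. Then
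$$H(Z_A)=\lambda\big[1-(1-a)(1-a')\big]+(1-\lambda)\big[1-(1-b)\rho^{K(w-b)}\big].\tag{14}$$

The value $\mathrm{MILT}(A)$ is the fraction of bits held both inside and outside $A$. The set $O_1\cup O_2$ shows that $1-e^{1-M}\le\mathrm{OPT}\le1$. Counting the bits missed by $R$ gives
$$\mathbb E_{R\sim p\mathbf 1}H(\Theta|Z_R)\le\lambda q^2+e^{-p(M-1)}\le c+o(1).$$
A typical $k$-set has $a(1-a')+a'(1-a)\le\frac12+\frac12(a-a')^2$, $w\le1+1/M$, and $b\le3/M$. Its value is therefore at most
$$\frac\lambda2+(1-\lambda)\Big(1-\frac1e\Big)+o(1)=\max\Big\{1-\frac{1+c}e,\ \frac12\Big\}+o(1).\tag{15}$$

**Answers.** For $t\notin A$, define the *default answer* to be
$$\lambda\,\frac{1-(a+a')/2}N\ \text{ if }t\in T_1,\qquad(1-\lambda)\frac{\rho^{Kw}}K\ \text{ if }t\in T_2 .$$
It does not depend on the hidden sets. For typical $A$, it is accurate to within $\tau=e/(MK)$, as we now check.

On $T_1$, the error is at most $|a-a'|/(2N)\le\tau$. On $T_2$, the true value is $(1-\lambda)\rho^{K(w-b)}/K$ multiplied by $1$ or $1-b$. The default answer has multiplier $\rho^{Kb}\in[1-b,1]$. So the error is at most
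$$\frac{b\,e^{1-w}}K\le\frac{(1+w)e^{1-w}}{MK}\le\tau .$$
We give the default answer on typical sets and the exact answer otherwise. Note that $k\tau\le2e/M$.

**Indistinguishability.** Fix the algorithm's randomness and run it on default answers. Its queries and output are then independent of the hidden sets. If it makes at most $e^{N/(4M^4)}$ queries, a union bound shows that all queried sets and the output are typical with probability $1-o(1)$. In that event the real run is identical, and the output obeys (15).

Averaging over the algorithm's randomness gives hidden sets on which its expected value obeys (15). Since $n=(M^2+2)N$, part (a) follows by taking $M$ and then $N$ large.

### D.2 Part (b)

Let $\theta=(1+\ln M)/M$ and $b^+=\max\{b-\theta,0\}$. Replace the two brackets in (14) by
$$u_1=1-(1-a)(1-a')-\frac12\int_0^{|a-a'|}\min\{s,M^{-2}\}\,ds,$$
$$u_2=\min\big\{1-1/M,\ 1-(1-b^+)e^{b^+-w}\big\}.$$
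Both vanish at $\emptyset$. The partial derivatives of $u_1$ are nonnegative and nonincreasing in $(a,a')$. In the variables $b$ and $b'=w-b$, the second argument of $u_2$ has partial derivatives
$$e^{-b'-\min\{b,\theta\}}\qquad\text{and}\qquad(1-b^+)e^{-b'-\min\{b,\theta\}}.$$
These are also nonnegative and nonincreasing. Truncation preserves monotone submodularity, so $u=\lambda u_1+(1-\lambda)u_2$ is monotone and submodular.

On typical sets, $u_1=1-(1-\frac{a+a'}2)^2$ and $u_2=\min\{1-1/M,\,1-e^{-w}\}$. For the latter, note that $b^+=0$ if $w\le\ln M$, while both expressions equal $1-1/M$ if $w>\ln M$. Thus the exact values on typical sets do not depend on the hidden sets. Each query is a difference of two values, so the indistinguishability argument applies with $\tau=0$.

It remains to check the three estimates. The function $u_1$ is within $M^{-2}$ of the first bracket of (14). Also $u_2(O_2)\ge1-\theta$, and $u_2$ attains its maximum whenever $w\ge\ln M$. This condition holds for $T_2\setminus O_2$, and with probability $1-o(1)$ for $R\sim p\mathbf 1$. Hence $\mathrm{OPT}\ge1-o(1)$ and the residual is at most $c+o(1)$. Finally, a typical $k$-set has $u_2\le1-e^{-1-1/M}$, so (15) holds again. □
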